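# Stochastic domination in estimating the scale matrix of a complex elliptically contoured distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known improvements on the sample covariance matrix reduce the mean of the Stein loss. We ask whether they improve its whole distribution, in dimension $p\ge2$ with $n\ge p$ residual degrees of freedom. For every complex elliptically contoured (ECD) error matrix, the loss of the Dey–Srinivasan estimator is shown to be stochastically smaller than that of the James–Stein estimator. For normal errors, the latter is in turn stochastically smaller than the loss of any multiple of the sample covariance matrix, and both estimators are minimax for every nondecreasing function of the loss. This second improvement is not robust: no estimator stochastically improves on the sample covariance matrix for all density generators at once. Such an improvement does exist for the scale-free version of the loss. The main tool is a Bartlett decomposition adapted to the population eigenvalues.

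**Key words:** covariance matrix, Stein loss, universal domination, Bartlett decomposition, coupling, confidence region, complex Wishart distribution.

**MSC:** primary: 62H12; secondary: 62C15, 62F25

## 1 Introduction

This paper concerns estimation of the scale matrix $\Sigma$ in the complex MANOVA model

$$Y=C\beta+E. \tag{1}$$

Here $Y$ is $N\times p$, $C$ is a known $N\times m$ matrix of rank $m\ge0$, and $\beta$ is unknown. Two assumptions are made throughout. (i) The error matrix $E$ has the density
$$\operatorname{Det}(\Sigma)^{-N}f(\operatorname{Tr}(\Sigma^{-1}e^*e)),\qquad e\in\mathbb C^{N\times p},$$
where $\Sigma$ is positive definite Hermitian and the generator $f$ is any nonnegative function for which this is a probability density. (ii) $n=N-m\ge p\ge2$. No moment or smoothness condition is placed on $f$.

For real normal samples, James and Stein (1961) lowered the risk of the sample covariance matrix by reweighting the columns of its Cholesky factor. Stein (1977) and Dey and Srinivasan (1985) lowered it again by applying the same weights to the sample eigenvalues. Kubokawa and Srivastava (1999) proved that both improvements persist for real ECD errors, and Konno (2007) proved this for model (1). Later work treats singular sample covariance matrices and other losses; see Tsukuma (2016) and Haddouche et al. (2020). All these results compare expected losses. They do not tell us whether the improved estimator is more likely to fall within a given tolerance of $\Sigma$.

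For location parameters this stronger comparison is the universal, or stochastic, domination of Hwang (1985). The Stein effect for a normal mean does not survive it: Brown and Hwang (1989) showed that, with identity covariance, no estimator has stochastically smaller Euclidean error than the usual one, in any dimension. Accordingly, the recentred confidence balls of Hwang and Casella (1982) use an amount of shrinkage that depends on the radius. We know of no corresponding study for a covariance matrix.

We ask which of the two improvements in Konno (2007) hold in distribution, and which of them do so for every $f$. The two behave differently. The passage from the James–Stein to the Dey–Srinivasan estimator is a stochastic improvement for every $f$ (Theorem 2.1). The passage from the sample covariance matrix to the James–Stein estimator is a stochastic improvement under normality (Theorem 2.2). Thus, for normal errors, a single recentring of the Stein-loss confidence regions raises their coverage at all levels and all $\Sigma$. On the other hand, no estimator stochastically improves on the sample covariance matrix for every $f$ (Theorem 2.3). This obstruction disappears if only the shape of $\Sigma$ is estimated (Theorem 2.4).

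Section 2 states the coupling on which the paper rests and derives the domination results. Section 3 contains the proofs of the lemmas.

## 2 Main Results

As in Konno (2007), a unitary transformation reduces (1) to an $m\times p$ matrix $X$ and an $n\times p$ matrix $Z$ with joint density

$$\operatorname{Det}(\Sigma)^{-N}f\big(\operatorname{Tr}[\Sigma^{-1}\{(x-\mu)^*(x-\mu)+z^*z\}]\big). \tag{2}$$

The marginal density of $Z$ is $\operatorname{Det}(\Sigma)^{-n}f_0(\operatorname{Tr}(\Sigma^{-1}z^*z))$, where $f_0=f$ if $m=0$ and

$$f_0(t)=\frac{\pi^{mp}}{\Gamma(mp)}\int_t^\infty(u-t)^{mp-1}f(u)\,du\qquad\text{if } m\ge1. \tag{3}$$

Put $S=Z^*Z$. An estimator is a measurable function of $(X,S)$ with positive definite Hermitian values. Its Stein loss is

$$\mathcal L(\hat\Sigma,\Sigma)=\operatorname{Tr}(\hat\Sigma\Sigma^{-1})-\log\operatorname{Det}(\hat\Sigma\Sigma^{-1})-p.$$

For real random variables, write $\xi\preceq\xi'$ if $\mathbb P(\xi\le c)\ge\mathbb P(\xi'\le c)$ for all $c$. Equivalently, $\mathbb E[w(\xi)]\le\mathbb E[w(\xi')]$ for all nondecreasing $w\ge0$. We call $\hat\Sigma_1$ *stochastically better* than $\hat\Sigma_2$ under $f$ if $\mathcal L(\hat\Sigma_1,\Sigma)\preceq\mathcal L(\hat\Sigma_2,\Sigma)$ for all $(\mu,\Sigma)$ and the two laws differ for some $(\mu,\Sigma)$.

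Write $S=TT^*=ULU^*$, where $T$ is lower triangular with positive diagonal, $U$ is unitary, and $L=\operatorname{Diag}(\ell_1,\dots,\ell_p)$ with $\ell_1>\dots>\ell_p>0$ almost surely. For a constant matrix $V=\operatorname{Diag}(v_1,\dots,v_p)$ with all $v_k>0$, set
$$\hat\Sigma^T_V=TVT^*,\qquad \hat\Sigma^U_V=UVLU^*.$$
Let $d_k=n+p+1-2k$, so that $\sum_kd_k=np$. The choice $v_k=1/d_k$ gives the James–Stein estimator $\hat\Sigma^{(JS)}$ and the Dey–Srinivasan estimator $\hat\Sigma^{(DS)}$, respectively.

### 2.1 An adapted Bartlett decomposition

Let $G$ be an $n\times p$ matrix of independent standard complex normal entries. By a *Bartlett matrix* we mean a $p\times p$ lower triangular matrix $B=(b_{jk})$ with independent entries, where $b_{jk}$ is standard complex normal for $j>k$, $b_{kk}>0$, and $b_{kk}^2\sim\mathrm{Gamma}(n-k+1)$. Its squared column norms are denoted by
$$r_k=\sum_{j\ge k}|b_{jk}|^2 .$$
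The Cholesky factor of $G^*G$ is a Bartlett matrix (Goodman, 1963). The first lemma extracts another one from $G$.

**Lemma 2.1** *Let $D=\operatorname{Diag}(\sigma_1,\dots,\sigma_p)$ with $\sigma_1\ge\dots\ge\sigma_p>0$. Let $e_1,\dots,e_p$ be unit eigenvectors of $GDG^*$ belonging to its nonzero eigenvalues in decreasing order. There is a Bartlett matrix $B$, which is a function of $G$ and $D$, such that almost surely*

$$\operatorname{Tr}(G^*G)=\operatorname{Tr}(BB^*),\qquad \operatorname{Det}(G^*G)=\operatorname{Det}(BB^*), \tag{4}$$

$$\sum_{i=1}^k\|G^*e_i\|^2>\sum_{i=1}^kr_i,\qquad k=1,\dots,p-1. \tag{5}$$

**Proof.** See Section 3.

The next lemma places the two losses on one probability space. Put $\psi(x)=x-\log x-1$.

**Lemma 2.2** *Apply Lemma 2.1 with the eigenvalues of $\Sigma$. Let $\rho$ be independent of $G$, with density proportional to $\rho^{np-1}f_0(\rho)$ on $(0,\infty)$. Set $\kappa=\rho/\operatorname{Tr}(G^*G)$ and $\zeta=\kappa^p\operatorname{Det}(V)\operatorname{Det}(BB^*)$. Under (2),*

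$$\big(\operatorname{Tr}(\hat\Sigma_V^U\Sigma^{-1}),\ \operatorname{Det}(\hat\Sigma_V^U\Sigma^{-1})\big)\overset d=\Big(\kappa\sum_kv_k\|G^*e_k\|^2,\ \zeta\Big), \tag{6}$$

$$\big(\operatorname{Tr}(\hat\Sigma_V^T\Sigma^{-1}),\ \operatorname{Det}(\hat\Sigma_V^T\Sigma^{-1})\big)\overset d=\Big(\kappa\sum_kv_kr_k,\ \zeta\Big). \tag{7}$$

*The $r_k$ are independent $\mathrm{Gamma}(d_k)$ variables, independent of $\eta=-\sum_k\log(b_{kk}^2/r_k)$, and $\eta$ has support $[0,\infty)$. Moreover,*

$$\mathcal L(\hat\Sigma^T_V,\Sigma)\overset d=\sum_k\psi(v_kx_k)+\eta, \tag{8}$$

*where $x=\kappa(r_1,\dots,r_p)$ is independent of $\eta$ and has density proportional to $f_0(\sum_kx_k)\prod_kx_k^{d_k-1}$.*

**Proof.** See Section 3.

The remaining lemmas compare different weights.

**Lemma 2.3** *If $x\sim\mathrm{Gamma}(d)$ and $c>0$, then $\mathbb P(\psi(vx)\le c)$ is maximized over $v>0$ at $v=1/d$, and only there.*

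**Lemma 2.4** *Let $\Lambda(x)=p\log(p^{-1}\sum_kx_k)-\sum_k\log x_k$, and put*

$$a_k(s)=n+s(p+1-2k),\qquad s_0=\frac{2n}{np+2p-4}. \tag{9}$$

*If the $r_k$ are independent $\mathrm{Gamma}(d_k)$ variables, then $\Lambda(r_1/a_1(s),\dots,r_p/a_p(s))$ is stochastically nonincreasing in $s\in[0,s_0]$.*

**Proof.** Both lemmas are proved in Section 3.

### 2.2 Alternative estimators

**Theorem 2.1** *Suppose that $V$ is not a multiple of $I_p$, and let $V^\uparrow$ have the same diagonal entries in nondecreasing order. For every $f$, $\mu$, $\Sigma$ and $c$,*

$$\mathbb P\{\mathcal L(\hat\Sigma^U_{V^\uparrow},\Sigma)\le c\}\ \ge\ \mathbb P\{\mathcal L(\hat\Sigma^T_V,\Sigma)\le c\}, \tag{10}$$

*and the two losses never have the same law. If $f$ is everywhere positive, (10) is strict for every $c>0$. In particular, $\hat\Sigma^{(DS)}$ is stochastically better than $\hat\Sigma^{(JS)}$ under every $f$.*

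**Proof.** We first reduce to $V=V^\uparrow$. Suppose that $i<j$ and $v_i>v_j$, and let $V'$ be obtained by exchanging these weights. In (8), condition on $\eta$, on the $x_l$ with $l\ne i,j$, and on the unordered pair $\{x_i,x_j\}$. The losses for $V$ and $V'$ then take the same two values. The larger value occurs for $V$ when $x_i>x_j$, and for $V'$ when $x_i<x_j$. Since $d_i>d_j$, the first event has conditional probability at least $1/2$. Repeated exchanges give
$$\mathcal L(\hat\Sigma^T_{V^\uparrow},\Sigma)\preceq\mathcal L(\hat\Sigma^T_V,\Sigma).$$

Now let $V=V^\uparrow$. By (4), $\sum_k\|G^*e_k\|^2=\sum_kr_k$. Summation by parts and (5) yield, almost surely,

$$\sum_kv_kr_k-\sum_kv_k\|G^*e_k\|^2=\sum_{k=1}^{p-1}(v_{k+1}-v_k)\sum_{i\le k}\big(\|G^*e_i\|^2-r_i\big)>0. \tag{11}$$

By (6) and (7), the two losses therefore have the laws of
$$h_U(\rho)=\alpha_U\rho-p\log\rho-\delta,\qquad h_T(\rho)=\alpha_T\rho-p\log\rho-\delta,$$
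where $\alpha_U,\alpha_T,\delta$ are functions of $G$ and $0<\alpha_U<\alpha_T$. Hence $h_U(\rho)<h_T(\rho)$ almost surely. This proves (10) and shows that the laws differ.

Finally, let $f>0$ and $c>0$. Then $\rho$ and $x$ have positive densities, so (8) gives $\mathbb P(h_T(\rho)<c)>0$. With positive probability, therefore, $G$ is such that $\min h_T<c$. For such $G$, let $\rho_0$ be the larger root of $h_T=c$. On an interval immediately to the right of $\rho_0$ we have $h_U<c<h_T$. Since $\rho$ is independent of $G$, (10) is strict. $\square$

Taking expectations recovers Theorem 2.1 of Konno (2007). The next proposition shows that the bound cannot be raised uniformly in $\Sigma$. It uses the limit of widely dispersed population eigenvalues, studied by Takemura and Sheena (2005).

**Proposition 2.1** *Let $v_1\le\dots\le v_p$. For every $f$ and $c$,*
$$\inf_\Sigma\mathbb P\{\mathcal L(\hat\Sigma^U_V,\Sigma)\le c\}=\mathbb P\{\mathcal L(\hat\Sigma^T_V,\Sigma)\le c\},$$
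*where the right side does not depend on $\Sigma$. The corresponding supremum is attained at $\Sigma=I_p$.*

**Proof.** Take $\sigma_k=\varepsilon^{k-1}$ and let $\varepsilon\downarrow0$. The $k$th exterior power of $GDG^*$, divided by $\sigma_1\cdots\sigma_k$, tends to a rank one matrix whose range is spanned by the exterior product of the first $k$ columns of $G$. Hence the span of $e_1,\dots,e_k$ tends to the span of these columns, and $\|G^*e_k\|^2$ tends to the $k$th squared column norm of the Cholesky factor of $G^*G$. Thus the law in (6) converges to that in (7). The limiting loss has no atoms, by (8). Together with (10), this gives the infimum; for scalar $V$ the two estimators coincide.

For fixed $G$, every partial sum $\sum_{i\le k}\|G^*e_i\|^2$ is largest when $D=I_p$, by the maximum principle of Fan (1949). Summation by parts in (6) gives the last assertion. $\square$

We next consider normal errors.

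**Theorem 2.2** *Let $f(t)=\pi^{-Np}e^{-t}$.*

*(i) For every constant positive definite Hermitian $\Delta$, we have $\mathcal L(\hat\Sigma^{(JS)},\Sigma)\preceq\mathcal L(T\Delta T^*,\Sigma)$.*

*(ii) For all $\mu$, $\Sigma$, $\gamma>0$ and $c>0$,*
$$\mathbb P\{\mathcal L(\hat\Sigma^{(DS)},\Sigma)\le c\}>\mathbb P\{\mathcal L(\hat\Sigma^{(JS)},\Sigma)\le c\}>\mathbb P\{\mathcal L(\gamma S,\Sigma)\le c\}.$$

*(iii) Both $\hat\Sigma^{(JS)}$ and $\hat\Sigma^{(DS)}$ are minimax under the loss $w(\mathcal L)$, for every nondecreasing $w\ge0$.*

**Proof.** First let $\Delta=V$ be diagonal. In (8) the $x_k$ are now independent $\mathrm{Gamma}(d_k)$ variables. Condition on all summands except the $k$th. By Lemma 2.3, replacing $v_k$ by $1/d_k$ does not decrease the probability that the loss is at most $c$. If $v_k\ne1/d_k$ the increase is strict, because the other summands total less than $c$ with positive probability. The $d_k$ are distinct, so this proves the second inequality in (ii). The first is Theorem 2.1.

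For general $\Delta$, write $\Delta=KK^*$ and $\Sigma=AA^*$ with $K$ and $A$ lower triangular with positive diagonals. Then $B=A^{-1}T$ is a Bartlett matrix, and
$$\mathcal L(T\Delta T^*,\Sigma)=\sum_j\psi(k_{jj}^2b_{jj}^2)+\sum_{j}\sum_{i>j}\Big|k_{jj}b_{ij}+\sum_{j<l\le i}b_{il}k_{lj}\Big|^2 .$$
The variables $b_{i1}$, $i>1$, occur only in the terms with $j=1$. Condition on all other entries. A noncentral chi-square variable is stochastically larger than a central one, so deleting the inner sums from these terms makes the loss stochastically smaller. After this deletion the variables $b_{i2}$, $i>2$, occur only in the terms with $j=2$, and the argument can be repeated. We arrive at the loss for $V=\operatorname{Diag}(k_{11}^2,\dots,k_{pp}^2)$, which proves (i).

For (iii) we use the invariance argument of Hunt and Stein; see Kiefer (1957). The pairs $\theta=(A,\mu)$ form a solvable Lie group under
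$$(A,\mu)(A',\mu')=(AA',\ \mu'A^*+\mu).$$
Such a group is amenable. It therefore carries probability measures $\pi_i$ such that the total variation distance between $\pi_i$ and its right translate by any fixed element tends to zero (Bondar and Milnes, 1981).

We have $(T,X)=\theta\xi$, where the law of $\xi=(B,X_0)$ is free of $\theta$. Any estimator can be written as $T\Delta(T,X)T^*$. For bounded $w$, its Bayes risk under $\pi_i$ is
$$\mathbb E\int w\big(\mathcal L(B\Delta(\theta\xi)B^*,I_p)\big)\pi_i(d\theta)=\int\mathbb E\big[w\big(\mathcal L(B\Delta(\theta)B^*,I_p)\big)\big]\pi_i(d\theta)+o(1),$$
by dominated convergence. By (i), the last integral is at least the constant risk of $\hat\Sigma^{(JS)}$. Truncation and monotone convergence extend this lower bound on the maximum risk to unbounded $w$. Thus $\hat\Sigma^{(JS)}$ is minimax, and so is $\hat\Sigma^{(DS)}$ by (ii). $\square$

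**Remark 2.1** Consider the confidence regions
$$\mathcal C_c(\hat\Sigma)=\{\Sigma:\mathcal L(\hat\Sigma,\Sigma)\le c\}=\hat\Sigma^{1/2}\mathcal C_c(I_p)\hat\Sigma^{1/2}.$$
Their volume under the invariant measure $\operatorname{Det}(\Sigma)^{-p}d\Sigma$ does not depend on the centre. Those centred at $\hat\Sigma^{(DS)}$ and $\hat\Sigma^{(JS)}$ also have equal Lebesgue volume, since the centres have equal determinants.

For known $f$, let $c$ be the $1-\alpha$ quantile of (8) with $v_k=1/d_k$. By Proposition 2.1, $\mathcal C_c(\hat\Sigma^{(DS)})$ has confidence coefficient exactly $1-\alpha$. If $f>0$, its coverage exceeds $1-\alpha$ at every $\Sigma$. Under normality it has higher coverage than the likelihood ratio region based on $S$, namely $\mathcal C_c(S/n)$, for all $c>0$ and all $\Sigma$.

The estimated eigenvalues $\ell_k/d_k$ need not be in decreasing order. Sheena and Takemura (1992) showed for normal errors that sorting them lowers the risk, and Konno (2007, Remark 2.4) noted that order-preserving improvements remain valid for nonincreasing $f$. Their pairing argument also works in distribution. Moreover, the condition on $f$ can be dropped when $m\ge1$.

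**Proposition 2.2** *Suppose that $m\ge1$ or that $f$ is nonincreasing. Let $\Phi(L)=\operatorname{Diag}(\varphi_1(L),\dots,\varphi_p(L))$ have positive measurable entries, and let $\Phi^\downarrow(L)$ be its nonincreasing rearrangement. Then, for all $\mu$ and $\Sigma$,*
$$\mathcal L(U\Phi^\downarrow(L)U^*,\Sigma)\preceq\mathcal L(U\Phi(L)U^*,\Sigma).$$

**Proof.** In either case $f_0$ is nonincreasing; see (3). Multiply the columns $u_k$ of $U$ by independent uniform phases, which leaves the estimators unchanged. Given $L$, the density of $U$ with respect to Haar measure is proportional to $f_0(\sum_k\ell_k\omega_k)$, where $\omega_k=u_k^*\Sigma^{-1}u_k$. The loss is $\sum_k\varphi_k\omega_k$ plus a term that is free of $U$ and symmetric in the $\varphi_k$.

Suppose that $i<j$ and $\varphi_i<\varphi_j$. Pair each $U$ having $\omega_i<\omega_j$ with the matrix $U'$ obtained by exchanging columns $i$ and $j$. The density at $U$ is at least that at $U'$. Of the two values of the loss, the larger occurs at $U$. Exchanging $\varphi_i$ and $\varphi_j$ exchanges these values, and has no effect when $\omega_i=\omega_j$. It therefore makes the conditional law of the loss stochastically smaller. Finitely many exchanges sort $\Phi(L)$, and integration over $L$ completes the proof. $\square$

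### 2.3 The sample covariance matrix when the generator is unknown

In expectation, $\hat\Sigma^{(JS)}$ improves on $S/n$ irrespective of the generator (Konno, 2007, Proposition 2.2). No estimator does so in distribution, even among generators for which $S/n$ is unbiased.

**Theorem 2.3** *Let $\gamma>0$. Suppose that $\mathcal L(\hat\Sigma,\Sigma)\preceq\mathcal L(\gamma S,\Sigma)$ for all $\mu$, all $\Sigma$, and all $f$ such that $\mathbb E[S]=n\Sigma$. Then $\hat\Sigma=\gamma S$ almost everywhere.*

**Proof.** Put $R=\operatorname{Tr}[\Sigma^{-1}\{(X-\mu)^*(X-\mu)+S\}]$. Choosing $f$ amounts to choosing a density for $R$, and $\mathbb E[S]=n\Sigma$ means $\mathbb E[R]=Np$. Call such $f$ normalized. For $t>0$, let $f^{(t)}$ be the generator that makes $R$ uniform on $(0,t)$.

Fix $\mu$ and $\Sigma_0$, and let $R_0$ denote $R$ computed with $\Sigma_0$. The law $\mathbb P_0$ of the data under $(\mu,\Sigma_0/t,f^{(t)})$ does not depend on $t$, and it has a positive density almost everywhere on the ellipsoid $\{R_0<1\}$. With $\tau(M)=\operatorname{Tr}(M\Sigma_0^{-1})$ and $\lambda(M)=\log\operatorname{Det}(M\Sigma_0^{-1})$,

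$$\mathcal L(M,\Sigma_0/t)=t\,\tau(M)-\lambda(M)-p\log t-p. \tag{12}$$

First let $t<2Np$. For $u>2Np$, the mixture $(1-\varepsilon)f^{(t)}+\varepsilon f^{(u)}$ with $\varepsilon=(2Np-t)/(u-t)$ is normalized. As $u\to\infty$ we have $\varepsilon\to0$, so the assumed ordering also holds under $f^{(t)}$. By (12),
$$t\tau(\hat\Sigma)-\lambda(\hat\Sigma)\preceq t\tau(\gamma S)-\lambda(\gamma S)\quad\text{under }\mathbb P_0 .$$
Stochastic order is preserved by weak limits. Letting $t\downarrow0$ gives

$$\lambda(\gamma S)\preceq\lambda(\hat\Sigma)\quad\text{under }\mathbb P_0. \tag{13}$$

Next let $t>2Np$. Use $\Sigma=\Sigma_0/t$ and the normalized generator $(1-\varepsilon)f^{(1)}+\varepsilon f^{(t)}$, where $\varepsilon=(2Np-1)/(t-1)$. Under $f^{(1)}$, the variable $\log\operatorname{Det}(\gamma S\Sigma^{-1})$ has a finite second moment $K_0$, free of the parameters. Indeed, it is distributed as a constant plus a linear combination of logarithms of uniform and gamma variables. Under $f^{(t)}$ its law is shifted to the right by $p\log t$. Under either generator, $\operatorname{Tr}(S\Sigma^{-1})\le t$. Hence, for $\delta>0$,
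$$\begin{aligned}
\varepsilon\,\mathbb P_0\{\mathcal L(\hat\Sigma,\Sigma_0/t)>(\gamma+\delta)t\}
&\le\mathbb P\{\mathcal L(\hat\Sigma,\Sigma)>(\gamma+\delta)t\}\\
&\le\mathbb P\{\mathcal L(\gamma S,\Sigma)>(\gamma+\delta)t\}\\
&\le\mathbb P\{\log\operatorname{Det}(\gamma S\Sigma^{-1})<-\delta t\}\le\frac{K_0}{\delta^2t^2}.
\end{aligned}$$
Divide by $\varepsilon$ and let $t\to\infty$. By (12) and Fatou's lemma, $\mathbb P_0\{\tau(\hat\Sigma)>\gamma+\delta\}=0$. Thus, almost everywhere,

$$R_0<1\quad\Longrightarrow\quad\operatorname{Tr}(\hat\Sigma\Sigma_0^{-1})\le\gamma. \tag{14}$$

Outside a single null set, (14) holds for a countable dense set of pairs $(\mu,\Sigma_0)$, and then for all pairs by continuity. Taking $\mu=X$ and rescaling $\Sigma_0$ gives $\operatorname{Tr}\{(\gamma S-\hat\Sigma)\Sigma_0^{-1}\}\ge0$ for every $\Sigma_0$. Therefore $\gamma S-\hat\Sigma$ is positive semidefinite almost everywhere.

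It follows that $\lambda(\hat\Sigma)\le\lambda(\gamma S)$, with equality only if $\hat\Sigma=\gamma S$. By (13), equality holds $\mathbb P_0$-almost surely. Countably many of the ellipsoids cover the sample space, which finishes the proof. $\square$

Theorems 2.1 and 2.3 together give a characterization.

**Corollary 2.1** *There is a single estimator that is stochastically better than $TVT^*$ under every $f$ if and only if the diagonal matrix $V$ is not a multiple of $I_p$.*

The proof of Theorem 2.3 exploits errors of overall scale. These are ignored by the shape loss
$$\mathcal L_0(\hat\Sigma,\Sigma)=\min_{\gamma>0}\mathcal L(\gamma\hat\Sigma,\Sigma)=p\log\{p^{-1}\operatorname{Tr}(\hat\Sigma\Sigma^{-1})\}-\log\operatorname{Det}(\hat\Sigma\Sigma^{-1}).$$

**Theorem 2.4** *Let $0<s\le s_0$ and $v_k=1/a_k(s)$, with $s_0$ and $a_k$ as in (9). For every $f$, $\mu$ and $\Sigma$,*
$$\mathcal L_0(\hat\Sigma^U_V,\Sigma)\preceq\mathcal L_0(\hat\Sigma^T_V,\Sigma)\preceq\mathcal L_0(S/n,\Sigma),$$
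*and the first two laws differ.*

**Proof.** For fixed determinant, $\mathcal L_0$ is strictly increasing in the trace. The first comparison and its strictness thus follow from (6), (7) and (11). By (7),
$$\mathcal L_0(\hat\Sigma^T_V,\Sigma)\overset d=\Lambda(v_1r_1,\dots,v_pr_p)+\eta,$$
with independent summands. The value $s=0$ corresponds to $S/n$, so Lemma 2.4 gives the second comparison. $\square$

**Remark 2.2** For $p=2$ we have $s_0=1$, and Theorem 2.4 applies to $\hat\Sigma^{(JS)}$ and $\hat\Sigma^{(DS)}$ themselves. For $p\ge3$ it uses milder shrinkage. We have not determined whether its second comparison then extends to $s=1$.

## 3 Proofs of Lemmas

The risk of $\hat\Sigma^{(DS)}$ is usually computed by integration by parts, as in Dey and Srinivasan (1985), Kubokawa and Srivastava (1999) and Konno (2007). We instead start from the familiar derivation of the Bartlett decomposition by successive conditional rotations (Wijsman, 1957). There, each new column of $G$ may be expanded in *any* orthonormal basis of the span of the earlier columns, provided that the basis depends only on those columns. We choose a different eigenbasis at each step.

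The steps are compared by the maximum principle of Fan (1949). For Hermitian $A$, it says that $\operatorname{Tr}(PA)$ is maximized over orthogonal projections $P$ of rank $k$ by the projection onto eigenvectors belonging to the $k$ largest eigenvalues. Every maximizer commutes with $A$, as is seen by differentiating along unitary conjugations of $P$.

### 3.1 Proof of Lemma 2.1

Let $g_1,\dots,g_p$ be the columns of $G$, let $H_j$ be the span of $g_1,\dots,g_j$, and put $H_0=\{0\}$. Let $b_{jj}$ be the length, and $q_j$ the direction, of the component of $g_j$ orthogonal to $H_{j-1}$. With $\sigma_{p+1}=0$, define
$$M_j=\sum_{i\le j}g_ig_i^*,\qquad A_j=\sum_{i\le j}(\sigma_i-\sigma_{j+1})g_ig_i^*,\qquad j=1,\dots,p.$$
Each $A_j$ is positive semidefinite and vanishes on $H_j^\perp$. Also $A_p=GDG^*$, and

$$A_j=A_{j-1}+(\sigma_j-\sigma_{j+1})M_j,\qquad j=2,\dots,p. \tag{15}$$

We construct an orthonormal basis $e_{j,1},\dots,e_{j,j}$ of $H_j$ that depends only on $g_1,\dots,g_j$ and consists of eigenvectors of $A_j$ in nonincreasing order of eigenvalue. Start with $e_{1,1}=q_1$. For $j\ge2$ there are two cases.

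- If $\sigma_j>\sigma_{j+1}$, then $A_j$ almost surely has range $H_j$ and distinct nonzero eigenvalues. Take the corresponding unit eigenvectors, each with its first nonzero coordinate positive.
- If $\sigma_j=\sigma_{j+1}$, then $A_j=A_{j-1}$. Keep the previous basis and append $q_j$.

Since $\sigma_p>0$, the vector $e_{p,i}$ equals $e_i$ up to a phase.

Set $b_{ji}=e_{j-1,i}^*g_j$ for $i<j$. Given $g_1,\dots,g_{j-1}$, these are the coordinates of a standard complex normal vector along fixed orthonormal directions spanning $H_{j-1}$. They are therefore independent standard complex normal variables, independent of $b_{jj}^2\sim\mathrm{Gamma}(n-j+1)$. This conditional law does not depend on the earlier columns, so $B$ is a Bartlett matrix. We have $\|g_j\|^2=\sum_{i\le j}|b_{ji}|^2$, and the Gram determinant $\operatorname{Det}(G^*G)$ equals $\prod_jb_{jj}^2$. This proves (4).

Fix $k<p$. For $j\ge k$, let $P_j$ be the projection onto the span of $e_{j,1},\dots,e_{j,k}$. It maximizes $\operatorname{Tr}(PA_j)$ among projections of rank $k$. We claim that, for $k<j\le p$,

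$$\operatorname{Tr}(P_jM_j)\ \ge\ \operatorname{Tr}(P_{j-1}M_j)=\operatorname{Tr}(P_{j-1}M_{j-1})+\sum_{i\le k}|b_{ji}|^2. \tag{16}$$

The equality follows from the definition of $b_{ji}$. If $\sigma_j=\sigma_{j+1}$, then $P_j=P_{j-1}$ and the inequality is trivial. Otherwise, add the inequalities
$$\operatorname{Tr}\{(P_j-P_{j-1})A_j\}\ge0,\qquad\operatorname{Tr}\{(P_{j-1}-P_j)A_{j-1}\}\ge0,$$
use (15), and divide by $\sigma_j-\sigma_{j+1}$.

Since $P_k$ projects onto $H_k$, we have $\operatorname{Tr}(P_kM_k)=\sum_{i\le j\le k}|b_{ji}|^2$. Summing (16) over $j$ gives
$$\sum_{i\le k}\|G^*e_i\|^2=\operatorname{Tr}(P_pM_p)\ \ge\ \sum_{i\le k}\sum_{j\ge i}|b_{ji}|^2=\sum_{i\le k}r_i .$$

It remains to show that (16) is almost surely strict for $j=p$. If equality holds, then by (15) the projection $P_{p-1}$ also maximizes $\operatorname{Tr}(PA_p)$. It then commutes with both $A_p$ and $A_{p-1}$, and hence with $M_p$. Because $P_{p-1}e_{p-1,1}=e_{p-1,1}$ and $P_{p-1}q_p=0$, this forces
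$$0=e_{p-1,1}^*M_pq_p=(e_{p-1,1}^*g_p)(g_p^*q_p)=b_{p1}b_{pp}.$$
This event has probability zero, and (5) follows. $\square$

### 3.2 Proof of Lemma 2.2

For any $A$ with $AA^*=\Sigma$, the matrix $Z(A^*)^{-1}$ has the spherical density $f_0(\operatorname{Tr}(z^*z))$. Polar coordinates give $Z\overset d=\sqrt\kappa\,GA^*$.

For (6) we may assume that $\Sigma=D$, by unitary equivariance, and take $Z=\sqrt\kappa\,GD^{1/2}$. The $e_k$ are left singular vectors of $Z$, so
$$\hat\Sigma_V^U=\sum_kv_kZ^*e_ke_k^*Z.$$
This gives the trace in (6). The determinant follows from (4).

For (7), take $A$ lower triangular with positive diagonal. Then $T=\sqrt\kappa\,AB_0$, where $B_0$ is the Cholesky factor of $G^*G$. Thus $\hat\Sigma_V^T\Sigma^{-1}$ is similar to $\rho B_0VB_0^*/\operatorname{Tr}(B_0B_0^*)$. Since $(\rho,B_0)\overset d=(\rho,B)$, (7) follows from (4).

The columns of $B$ are independent. The variable $r_k$ is the sum of $b_{kk}^2\sim\mathrm{Gamma}(n-k+1)$ and $p-k$ independent standard exponential variables. Hence $r_k\sim\mathrm{Gamma}(d_k)$, independently of $b_{kk}^2/r_k$. This ratio is $\mathrm{Beta}(n-k+1,p-k)$ for $k<p$ and equals one for $k=p$, which proves the assertions about $\eta$.

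Substituting (7) into the loss gives (8). Finally, $x$ is $\rho$ times an independent $\mathrm{Dirichlet}(d_1,\dots,d_p)$ vector. Since $\sum_kd_k=np$, it has the stated density. $\square$

### 3.3 Proof of Lemma 2.3

This is the classical highest-density argument for intervals for a variance; compare Tate and Klett (1959). The density of $\log(x/d)$ is proportional to $\exp\{-d\,\psi(e^u)\}$. The interval $J=\{u:\psi(e^u)\le c\}$ is an upper level set of this strictly unimodal density. It therefore has larger probability than each of its nontrivial translates. The event $\psi(vx)\le c$ is the event $\log(x/d)\in J-\log(vd)$, and the lemma follows. $\square$

### 3.4 Proof of Lemma 2.4

Since $s_0\le1$, all $a_k=a_k(s)$ are positive. Put $y_k=(r_k/a_k)/\sum_l(r_l/a_l)$. The function $\Lambda$ is symmetric and scale invariant, so the variable in the lemma is $\Lambda(y)$. The density of $y$ on the simplex is proportional to
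$$g(y)=\Big(\sum_ka_ky_k\Big)^{-np}\prod_ky_k^{d_k-1}.$$

We first show that $g$ is decreasing in transposition, in the terminology of Hollander et al. (1977). Let $i<j$ and $t=y_i/y_j>1$, and let $y'$ be obtained by exchanging these coordinates. Since $a_i\ge a_j$,
$$\log\frac{\sum_ka_ky_k}{\sum_ka_ky'_k}\le\log\frac{a_it+a_j}{a_i+a_jt}\le\frac{a_i-a_j}{a_i+a_j}\log t.$$
The first step drops a common nonnegative term from numerator and denominator. The second follows by differentiating in $\log t$ and using $(a_it+a_j)(a_i+a_jt)\ge t(a_i+a_j)^2$. Now $a_i-a_j=s(d_i-d_j)$, and $a_i+a_j\ge2n-s(2p-4)\ge nps$ for $s\le s_0$. Therefore

$$\log\frac{g(y)}{g(y')}\ge(d_i-d_j)\Big(1-\frac{nps}{a_i+a_j}\Big)\log t\ge0. \tag{17}$$

Let $w$ be bounded, smooth and nondecreasing, with bounded derivative. Differentiation with the $r_k$ held fixed gives
$$\frac{d}{ds}\mathbb E[w(\Lambda(y))]=-\sum_kh_k\nu_k,$$
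where
$$h_k=\frac{p+1-2k}{a_k},\qquad \nu_k=\mathbb E[w'(\Lambda(y))(py_k-1)].$$
Differentiation under the expectation is justified because the derivative is bounded. The $h_k$ decrease in $k$. The $\nu_k$ sum to zero, and pairing $y$ with $y'$ in (17) shows that they are nonincreasing in $k$. Chebyshev's sum inequality gives $\sum_kh_k\nu_k\ge0$.

Thus $\mathbb E[w(\Lambda(y))]$ is nonincreasing on $[0,s_0]$. Approximating indicators of half-lines by such functions $w$ completes the proof. $\square$
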